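# A short proof of the log-optimal strategy under an interest rate spread with partial information

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 91G10, 60G35.

*Key words and phrases.* Logarithmic utility, borrowing rate, partial information, numéraire portfolio.

**Abstract**

Xiong and Yang found the strategy that maximizes the expected logarithm of terminal wealth when only the price of one stock is observed and loans cost more than deposits earn. We derive their theorem from one linear identity and Itô's formula, with no filtering equation, change of measure, Kuhn–Tucker system or dual problem. We assume that the volatility is continuous and never zero, that the appreciation rate is continuous with integrable supremum, and that the saving rate is square integrable. The proof covers all admissible strategies, including those whose wealth may reach zero.

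## 1 Introduction

Since Merton [11] it has been known that an investor with logarithmic utility holds in stock a fraction of her wealth equal to the excess return divided by the variance. A borrowing rate above the saving rate was treated, under complete information, by Fleming and Zariphopoulou [4] with dynamic programming and by Cvitanić and Karatzas [3] with convex duality (see also [8], Section 6.8). With a single interest rate and an unobserved appreciation rate, one replaces the latter by its conditional mean (cf. Lakner [9] and Gabih et al. [6]).

Xiong and Yang [13] combined the two features, and their main result ([13], Theorem 3.2) gives the optimal strategy explicitly. They derive a filtering equation from a particle system, rewrite the wealth in terms of the innovation process, and solve a Kuhn–Tucker system case by case. Our *aim* is to give a simpler proof of this result.

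Existing work already suggests a shorter route than theirs. One reduces to complete information by means of the innovation Brownian motion, solves a piecewise quadratic problem or the dual problem of [3], and then verifies that the solution is optimal among all strategies. Here the last two steps become one. We project the number 1 onto an interval and rearrange the budget constraint. The resulting identity (Lemma 3.1) settles both the pointwise problem and the dynamic one. Of the first step, only the tower property of conditional expectation remains.

The ingredients have known sources. The auxiliary interest rate lying between the two bank rates comes from [3], where it solves a dual problem; we write it down directly. Dividing by the candidate's wealth is the numéraire argument of Long [10], Becherer [1] and Karatzas and Kardaras ([7], Section 2.2). Completing the square is standard when there is no spread (see, e.g., [12], Lemma 2). Lemma 2.1 is a weak form of the innovation theorem of Fujisaki, Kallianpur and Kunita [5], and similar conditioning appears in [6], Section 5. Our contribution is the short combination of these ideas, and no result of these papers is assumed.

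We now describe the model. On a stochastic basis $(\Omega,\mathcal F,P,\mathcal F_t)$ satisfying the usual conditions and carrying a Brownian motion $W$, the stock price follows

$$dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_t),\qquad S_0>0,\quad 0\le t\le T, \tag{1.1}$$

where $\mu$ and $\sigma$ are continuous and adapted. The saving and borrowing rates are deterministic measurable functions with $0<r_t<R_t$. Throughout, we assume

$$\sigma\text{ never vanishes},\qquad \int_0^T r_t^2\,dt<\infty,\qquad \mathbb E\sup_{t\le T}|\mu_t|<\infty. \tag{A}$$

These conditions are implicit in [13]. The optimal strategy involves division by $\sigma_t^2$, and the stochastic integral in its log-wealth requires $r$ to be square integrable. As for the third condition, $\mu$ is there a solution of

$$d\mu_t=b_1(\mu_t)\,dW_t+b_2(\mu_t)\,dW'_t+c(\mu_t)\,dt, \tag{1.2}$$

where $W'$ is a Brownian motion independent of $W$, and the coefficients are bounded ([13], Theorem 2.1) or of linear growth ([13], Remark 2.2). In both cases the standard estimate $\mathbb E(\sup_t\mu_t^2\mid\mathcal F_0)\le C(1+\mu_0^2)$ holds. The third condition therefore reduces to $\mathbb E|\mu_0|<\infty$, the usual requirement for the conditional mean to exist. Our proof uses neither (1.2) nor any special form of $\sigma$.

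Let $\mathcal G_t$ be the usual augmentation of the filtration generated by $S$, and call a process *observable* if it is $\mathcal G_t$-progressively measurable. A portfolio lists the proportions of wealth held in stock, borrowed and deposited. It is thus a point of

$$\Delta=\{\pi=(\xi,\eta,\zeta)\in\mathbb R^3:\ \xi-\eta+\zeta=1,\ \eta\ge0,\ \zeta\ge0\}.$$

Starting from a constant $X_0>0$, self-financing wealth evolves by

$$dX_t=X_t\Big(\xi_t\frac{dS_t}{S_t}+(\zeta_tr_t-\eta_tR_t)\,dt\Big). \tag{1.3}$$

**Definition 1.1.** *An observable $\Delta$-valued process $\pi$ is* admissible *if its wealth $X$, an observable solution of (1.3), satisfies $X\ge0$ and $\int_0^T\xi_t^2\sigma_t^2X_t^2\,dt<\infty$ a.s. We write $\mathcal A$ for the set of such strategies.*

The problem is to maximize $\mathbb E\log X_T$ over $\mathcal A$, where $\log 0=-\infty$.

Section 2 proves the facts about the conditional mean of $\mu$ that we need. Section 3 proves the theorem.

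## 2 Filtering preliminaries

The process $\sigma^2$ is observable, being the derivative of the quadratic variation of $\log S$. Fix an observable version of $m_t=\mathbb E(\mu_t\mid\mathcal G_t)$, and define $M$ by $M_0=0$ and

$$dM_t=\frac{dS_t}{S_t}-m_t\,dt=\sigma_t\,dW_t+(\mu_t-m_t)\,dt. \tag{2.1}$$

Then $M$ is an observable continuous semimartingale with $d\langle M\rangle_t=\sigma_t^2\,dt$.

Let $\mathcal L$ be the space of observable processes $H$ with $\int_0^TH_t^2\,dt<\infty$ a.s. It is stable under multiplication by continuous observable processes, such as $\sigma^2$ and $1/|\sigma|$.

**Lemma 2.1.** *Under (A), $m\in\mathcal L$, and $\int_0^\cdot H\,dM$ is a $\mathcal G_t$-local martingale for every $H\in\mathcal L$.*

Proof: Put $\bar\mu=\sup_t|\mu_t|$. Then $|m_t|\le\mathbb E(\bar\mu\mid\mathcal G_t)$. The right side is a martingale, whose càdlàg version has bounded paths on $[0,T]$. Hence $m\in\mathcal L$.

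The integral is observable because $H$ and $M$ are. By stopping when the observable process $\int_0^t(|H_s|+\sigma_s^2H_s^2)\,ds$ reaches $n$, we may assume that it never exceeds $n$. Then $\int_0^TH\sigma\,dW$ has mean zero, and

$$\mathbb E\int_0^T|H_tm_t|\,dt\le\mathbb E\int_0^T|H_t\mu_t|\,dt\le n\,\mathbb E\bar\mu<\infty .$$

Fubini's theorem and the tower property give $\mathbb E\int_0^TH_t(\mu_t-m_t)\,dt=0$, so $\mathbb E\int_0^TH\,dM=0$. Applied to $H1_A1_{(s,t]}$ with $A\in\mathcal G_s$, this is the martingale property. $\square$

**Remark 2.2.** We neither use nor reprove the filtering equation of [13], Theorem 2.1. In fact it fails in the generality stated there.

Take $b_1=c=0$, $b_2=1$ and $\mu_0=0$ in (1.2), so that $\mu=W'$, and let $\sigma_t=2+\tanh\mu_t$. All coefficients are bounded and Lipschitz. Since $\sigma_t^2$ determines $\mu_t$, the conditional law $U_t$ of $\mu_t$ given $\mathcal G_t$ is the point mass at $W'_t$. For these coefficients, equation (2.2) of [13] reads

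$$d\langle U_t,f\rangle=\big(\langle U_t,hf\rangle-\langle U_t,h\rangle\langle U_t,f\rangle\big)\,d\tilde\nu_t+\tfrac12\langle U_t,f''\rangle\,dt$$

for a certain function $h$ and Brownian motion $\tilde\nu$, where $\langle U,f\rangle=\int f\,dU$. The first term vanishes for a point mass. Thus $\sin W'_t$ would have finite variation, which is false.

The effect of the observed quadratic variation on the filter is studied by Crisan, Kouritzin and Xiong [2]. The formula for the optimal strategy is unaffected, since it involves $m$ but no equation for $m$.

## 3 Optimal strategy under the rate spread and logarithmic utility

We omit the index $t$ where possible. By (2.1), the wealth equation is

$$dX=X\big(\alpha(\pi)\,dt+\xi\,dM\big),\qquad \alpha(\pi)=\xi m-\eta R+\zeta r. \tag{3.1}$$

The growth rate of a portfolio is $g(\pi)=\alpha(\pi)-\frac12\sigma^2\xi^2$. After $\zeta$ is eliminated, $-g$ is the function minimized in problem (3.3) of [13].

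Set

$$\theta^-=\frac{m-R}{\sigma^2},\qquad \theta^+=\frac{m-r}{\sigma^2},$$

and let $\xi^*$ be *the point of $[\theta^-,\theta^+]$ nearest to* 1. Complete it to a portfolio $\pi^*\in\Delta$, and define a rate $q$, by

$$\eta^*=\max(\xi^*-1,0),\qquad \zeta^*=\max(1-\xi^*,0),\qquad q=m-\sigma^2\xi^*.$$

**Lemma 3.1.** *For $\pi\in\Delta$, put $k(\pi)=\eta(R-q)+\zeta(q-r)$. Then*

$$\alpha(\pi)=q+\sigma^2\xi^*\xi-k(\pi),\qquad k(\pi)\ge0=k(\pi^*). \tag{3.2}$$

Proof: Since $\zeta-\eta=1-\xi$, we have $\alpha(\pi)+k(\pi)=\xi m+(1-\xi)q=q+\sigma^2\xi^*\xi$. By the definitions of $q$ and $\theta^\pm$,

$$k(\pi)=\sigma^2\big(\eta(\xi^*-\theta^-)+\zeta(\theta^+-\xi^*)\big)\ge0.$$

This vanishes at $\pi^*$, because the point of an interval nearest to 1 is the left endpoint if it exceeds 1, and the right endpoint if it is below 1. $\square$

We can now prove the theorem of Xiong and Yang, in both its pointwise and its dynamic form.

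**Theorem 3.2.** *Assume (A). The strategy $\pi^*$, that is,*

$$(\xi_t^*,\eta_t^*,\zeta_t^*)=\begin{cases}(\theta_t^-,\ \theta_t^--1,\ 0)&\text{if }\theta_t^->1,\\ (1,\ 0,\ 0)&\text{if }\theta_t^-\le1\le\theta_t^+,\\ (\theta_t^+,\ 0,\ 1-\theta_t^+)&\text{if }\theta_t^+<1,\end{cases}$$

*has the following properties.*

*i) For each $(t,\omega)$, it is the unique maximizer of $g$ on $\Delta$.*

*ii) It is admissible, and its wealth $X^*$ satisfies $\mathbb E\log X_T^*\in(-\infty,\infty]$. Moreover,*

$$\mathbb E\log X_T\le\mathbb E\log X_T^*$$

*for every $\pi\in\mathcal A$ for which the left side is defined. If the right side is finite, the left side is defined for every $\pi\in\mathcal A$.*

Proof: i) By (3.2),

$$g(\pi^*)-g(\pi)=\tfrac12\sigma^2(\xi-\xi^*)^2+k(\pi)\ge0. \tag{3.3}$$

Equality forces $\xi=\xi^*$ and $k(\pi)=0$. Then $\eta-\eta^*=\zeta-\zeta^*$, so $0=k(\pi)-k(\pi^*)=(\eta-\eta^*)(R-r)$. Hence $\pi=\pi^*$.

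ii) Since $\theta^+\in\mathcal L$ and $|\xi^*-1|\le|\theta^+-1|$, both $\xi^*$ and $q$ belong to $\mathcal L$. Thus $\alpha(\pi^*)=q+(\sigma\xi^*)^2$ is a.s. integrable in time. The linear equation (3.1) for $\pi^*$ is then solved by a stochastic exponential $X^*$, which is positive, continuous and observable. In particular $\pi^*\in\mathcal A$.

Let $\pi\in\mathcal A$ and $Y=X/X^*$. Itô's formula and (3.2) give

$$\begin{aligned}dY&=Y(\xi-\xi^*)\,dM+Y\big(\alpha(\pi)-\alpha(\pi^*)-\sigma^2\xi^*(\xi-\xi^*)\big)\,dt\\ &=Y(\xi-\xi^*)\,dM-Yk(\pi)\,dt.\end{aligned} \tag{3.4}$$

We have divided only by $X^*$, so $X$ is allowed to vanish. Admissibility gives $X\xi\in\mathcal L$, and hence $Y(\xi-\xi^*)\in\mathcal L$. By Lemma 2.1, $Y+\int_0^\cdot Yk(\pi)\,dt$ is a nonnegative $\mathcal G_t$-local martingale starting at 1. By Fatou's lemma it is a supermartingale, and since $Yk(\pi)\ge0$, so is $Y$. Therefore

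$$\mathbb E(X_T/X_T^*)\le1. \tag{3.5}$$

For $\pi\equiv(0,0,1)$ this yields $\mathbb E(1/X_T^*)\le1/X_0$. As $-\log x\le1/x$, it follows that $\mathbb E\log X_T^*\in(-\infty,\infty]$. If this value is infinite, there is nothing more to prove. If it is finite, the right side of

$$\log X_T\le\log X_T^*+Y_T-1 \tag{3.6}$$

is integrable. Taking expectations and using (3.5) completes the proof. $\square$

**Remark 3.3.** (i) When the optimal value is finite, the same computation shows that the optimal strategy is unique. If $\pi$ is optimal, then (3.6) is an equality a.s., so $Y_T=1=Y_0$. The supermartingale $Y$ is then a martingale, and $Y\equiv1$. By (3.4), $\xi=\xi^*$ and $k(\pi)=0$ hold $dt\otimes P$-a.e. By (3.3) and part i), $\pi=\pi^*$ a.e.

(ii) In [13], the passage from part i) to part ii) treats the stochastic integral in $\log X_T$ as having mean zero, which admissibility does not guarantee. Working with the nonnegative ratio $Y$ removes the need for any moment condition on $\pi$.

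(iii) The identity (3.2) has a financial reading. Imagine a bank that lends and accepts deposits at the single rate $q\in[r,R]$. Then $k(\pi)$ is the rate at which the investor loses by using the real bank instead. The fraction $\xi^*=(m-q)/\sigma^2$ is Merton's rule for the imaginary bank. It loses nothing at the real one, because it borrows only when $q=R$ and saves only when $q=r$.
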